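# Sharp rates for the approximate gradient projection condition without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez and Svaiter proved that every local minimizer of a nonlinear program with $C^1$ data is a limit of points at which the approximate gradient projection (AGP) tends to zero. We determine how fast it can be made to do so. Let $\Omega$ be the feasible set and let $\omega$ be a modulus. The AGP can always be made $O(\omega(\operatorname{dist}(x,\Omega)))$ if and only if $\int_0^1 ds/\omega(s)<\infty$. For $C^2$ data, the corresponding criterion for the negative tangential curvature of the Lagrangian is $\int_0^1 ds/\sqrt{s\,\omega(s)}<\infty$. No constraint qualification is used. The resulting necessary conditions are strictly stronger than PCAKKT and, for $C^2$ data, than CAKKT2 and $\tilde S$-SAKKT2. For subanalytic or convex data, the rate is linear on each sufficiently small ball about the minimizer.

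**Keywords.** Sequential optimality conditions, approximate gradient projection, rates, Osgood condition, constrained optimization.

**AMS:** 90C30, 90C46

## 1 Introduction

A local minimizer of a nonlinear program need not satisfy the Karush-Kuhn-Tucker (KKT) conditions, but it can always be approached by points that almost satisfy them. Martínez and Svaiter [17, Theorem 1] made this precise: arbitrarily close to a local minimizer there are points with arbitrarily small approximate gradient projection. Their theorem requires only continuous first derivatives.

Many related conditions have appeared since; see [3, 6]. The complementary approximate KKT condition (CAKKT) [7] requires the products of multipliers and constraint values to vanish in the limit. The positive condition (PAKKT) [1] controls the signs of these products, in the spirit of [9]. The PCAKKT condition [5] imposes both requirements on one sequence. The limit points of augmented Lagrangian methods are characterized in [2]. Second-order versions include AKKT2 [4], CAKKT2 [13] and $\tilde S$-SAKKT2 [16].

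In all these conditions the stationarity error is only required to tend to zero. At a strict local minimizer, the classical penalty method makes it exactly zero. In general this is impossible, and one may ask how small an error can be demanded without losing any minimizer.

Some estimates are available. Bounds in terms of the distance to the minimizer $x^*$ come from the proximal term in the usual proofs, and related bounds occur in the directional conditions of [8]. Write $\Delta(x)=f(x^*)-f(x)$, where $f$ is the objective function. Although they are not stated there, an error $O(\Delta^{1/2})$ can be read from the proof in [17], and an error $O(\Delta^{3/4})$ from the proof in [16]. Higher powers in the proximal term give every exponent below one. We are not aware of an earlier determination of the attainable rates.

In this paper we find the exact threshold. For $C^1$ data, a rate $\omega(\Delta)$ or $\omega(\operatorname{dist}(x,\Omega))$ is attainable at all local minimizers precisely when $1/\omega$ is integrable at zero. Thus $s\log^\beta(1/s)$ is a valid rate for $\beta>1$, while $s\log(1/s)$ fails even for a $C^\infty$ problem in two variables. The same integral governs a second bound, which involves only the constraint violation and the size of the multipliers, and so can be tested without knowing $x^*$. For $C^2$ data there is also an exact threshold for negative curvature, which lies at $\beta=2$. One sequence attains all these bounds together with the sign and complementarity properties mentioned above.

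The proof is a penalty argument, as in [17], in which both the objective and the infeasibility are rescaled. Rescaling by a primitive of $1/\omega$ is familiar from the Kurdyka-Łojasiewicz inequality and nonlinear error bounds [10, 11, 14]. The two integral tests are those of Osgood's uniqueness theorem [19] and Vázquez's strong maximum principle [20].

Section 2 establishes the necessary condition and compares it with earlier ones. Section 3 shows that the integral tests cannot be weakened. Sections 4 and 5 treat subanalytic and convex problems, and Section 6 contains final comments.

## 2 The necessary condition

The problem under study is

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n\mid g(x)\le 0,\ h(x)=0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^1$. We use the Euclidean norm and its induced matrix norm, and write $t_+=\max\{t,0\}$. The Lagrangian is $L=f+\lambda^Th+\nu^Tg$. Its derivatives are always taken in $x$.

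We recall the AGP from [17]. For $\gamma\in[-\infty,0]$, let $\Omega(x,\gamma)$ consist of the points $z$ such that

$$h'(x)(z-x)=0,\qquad g_i'(x)(z-x)\le0\ \text{ if } g_i(x)\ge0,$$
$$g_i(x)+g_i'(x)(z-x)\le 0\ \text{ if }\gamma<g_i(x)<0.$$

With $P$ denoting orthogonal projection, the AGP is

$$d(x,\gamma)=P_{\Omega(x,\gamma)}(x-\nabla f(x))-x.$$

The strong AGP $d_S(x,\gamma)$ is the same vector computed after each equality has been written as two inequalities.

Fix $q\in(1,\infty)$ and measure infeasibility by

$$v(x)=\Big(\sum_j|h_j(x)|^q+\sum_i g_i(x)_+^q\Big)^{1/q}.$$

This function is continuous, vanishes exactly on $\Omega$, and is $C^1$ outside $\Omega$. To $x\notin\Omega$ and $\Lambda\ge0$ we attach the multipliers

$$\lambda_j=\Lambda\,\operatorname{sign}(h_j(x))\Big(\frac{|h_j(x)|}{v(x)}\Big)^{q-1},\qquad \nu_i=\Lambda\Big(\frac{g_i(x)_+}{v(x)}\Big)^{q-1}.\tag{2}$$

The $\ell_{q/(q-1)}$ norm of $(\lambda,\nu)$ is $\Lambda$, and

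$$\nabla L=\nabla f(x)+\Lambda\nabla v(x),\qquad \sum_j|\lambda_jh_j(x)|+\sum_i|\nu_ig_i(x)|=\Lambda v(x).\tag{3}$$

For $q=2$, these are the multipliers of the quadratic penalty method with parameter $\Lambda/v(x)$.

Define the stationarity error by $R(x,\Lambda)=\|\nabla f(x)+\Lambda\nabla v(x)\|$. Then, for every $\gamma$,

$$\max\{\|d(x,\gamma)\|,\ \|d_S(x,\gamma)\|\}\le R(x,\Lambda).\tag{4}$$

The argument is the one in [17]. The vector $\Lambda\nabla v(x)$ is normal to $\Omega(x,\gamma)$ at $x$, so $x+\Lambda\nabla v(x)$ projects to $x$. Nonexpansiveness of the projection gives the bound for $d$. Splitting the equalities does not change $v$, which gives the bound for $d_S$.

By the *second-order setting* we mean that $f,g,h$ are $C^2$ and $q>2$. In this setting $v$ is $C^2$ outside $\Omega$. Let $c_i$ run over the constraint functions violated at $x$, and put

$$G=\sum_i\big(|c_i|/v\big)^{q-2}\nabla c_i\nabla c_i^T.$$

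Differentiating $v^q$ twice gives, at $x$,

$$\nabla^2f+\Lambda\nabla^2v=\nabla^2L+(q-1)\frac{\Lambda}{v}\big(G-\nabla v\nabla v^T\big).\tag{5}$$

Let $S(x)$ be the subspace orthogonal to all the $\nabla c_i(x)$. The negative tangential curvature is

$$N(x,\Lambda)=\max\{-w^T\nabla^2L\,w\mid w\in S(x),\ \|w\|\le1\}\ge0.$$

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at zero and nowhere else. We set

$$I_1(\omega)=\int_0^1\frac{ds}{\omega(s)},\qquad I_2(\omega)=\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}.$$

Given a feasible point $x^*$, we write $\Delta(x)=f(x^*)-f(x)$ and denote by $B_\delta$ the closed ball of radius $\delta$ about $x^*$.

A local minimizer of (1) is called *proper* if it is not an unconstrained local minimizer of $f$. The remaining case needs no approximation: there $\nabla f(x^*)=0$, and $\nabla^2f(x^*)\succeq0$ if $f$ is $C^2$, so zero multipliers give zero error at $x^*$ itself.

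Our main result is the following.

**Theorem 1.** *Let $x^*$ be a proper local minimizer of (1). Let $\omega$ be a modulus with $I_1(\omega)<\infty$, and let $\sigma$ be any modulus.*

*(a) There are infeasible points $x^k\to x^*$ and numbers $\Lambda_k>0$ such that, writing $\Delta_k=\Delta(x^k)$ and $v_k=v(x^k)$, we have $\Delta_k>0$ and*

$$R(x^k,\Lambda_k)\le\sigma(\|x^k-x^*\|)\,\min\{\omega(\Delta_k),\ \Lambda_k\,\omega(v_k)\},\tag{6}$$

$$\Lambda_kv_k=o(\omega(\Delta_k)).\tag{7}$$

*(b) In the second-order setting, let $\omega_2$ be a modulus with $I_2(\omega_2)<\infty$. Then the sequences in (a) can be chosen so that, in addition,*

$$N(x^k,\Lambda_k)\le\sigma(\|x^k-x^*\|)\,\omega_2(\Delta_k).\tag{8}$$

The proof uses two lemmas. The first provides smooth changes of scale, although the moduli may be irregular.

**Lemma 1.** *Let $a:(0,1]\to(0,\infty)$ be nonincreasing and integrable. Let $s_j>0$ and $b_j\ge0$, with $\sum_jb_j<\infty$. Define*

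$$\varphi(s)=3\int_0^1a(t)\arctan\frac st\,dt+\sum_jb_j\arctan\frac{s}{s_j}.$$

*Then $\varphi$ is continuous, strictly increasing and concave on $[0,\infty)$, with $\varphi(0)=0$. On $(0,\infty)$ it is $C^2$ with positive derivative, and*

$$\varphi'(s)\ge a(s)\ \ (s\le1),\qquad s\varphi'(s)\le\varphi(s),\qquad -s\varphi''(s)\le2\varphi'(s).\tag{9}$$

*Proof.* The function $\varphi$ is the integral of $k(s,t)=\arctan(s/t)$ against a nonzero finite positive measure in $t>0$. The kernel satisfies

$$0\le k\le\frac\pi2,\qquad 0<k_s=\frac{t}{t^2+s^2}\le\frac1{2s},\qquad 0\le-sk_{ss}\le2k_s.$$

Dominated convergence gives the regularity, monotonicity and concavity, as well as the third inequality in (9). The second follows from concavity and $\varphi(0)=0$. Finally, for $s\le1$,

$$\varphi'(s)\ge3a(s)\int_0^s\frac{t\,dt}{t^2+s^2}=\frac{3\log2}{2}\,a(s)\ge a(s).\qquad\square$$

**Lemma 2.** *Let $\varphi,\chi$ be $C^2$ functions on $(0,\infty)$ with positive derivatives, and suppose that $-s\varphi''(s)\le2\varphi'(s)$. Let $\Psi\in C^2(\mathbb R^n)$. Suppose that $x\notin\Omega$ has $\Delta(x)>0$ and is an unconstrained local maximizer of*

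$$\varphi(\Delta)-\chi(v)-\Psi.$$

*Evaluate all functions at $x$, and put $\Lambda=\chi'(v)/\varphi'(\Delta)$. Then*

$$R(x,\Lambda)=\frac{\|\nabla\Psi\|}{\varphi'(\Delta)}.\tag{10}$$

*In the second-order setting we also have*

$$N(x,\Lambda)\le\frac{\|\nabla^2\Psi\|}{\varphi'(\Delta)}+\frac{2R(x,\Lambda)^2}{\Delta}.\tag{11}$$

*Proof.* Stationarity reads $\varphi'(\Delta)\nabla f+\chi'(v)\nabla v+\nabla\Psi=0$, which gives (10).

In the second-order setting, the Hessian of the maximized function is negative semidefinite. Dividing it by $-\varphi'(\Delta)$ and using the hypothesis on $\varphi''$, we get

$$\nabla^2f+\Lambda\nabla^2v+\frac2\Delta\nabla f\nabla f^T+\frac{\chi''(v)}{\varphi'(\Delta)}\nabla v\nabla v^T\succeq-\frac{\|\nabla^2\Psi\|}{\varphi'(\Delta)}I.\tag{12}$$

Let $w\in S(x)$ with $\|w\|\le1$. Then $Gw=0$ and $\nabla v^Tw=0$, so $|\nabla f^Tw|\le R(x,\Lambda)$. Applying (12) to $w$ and using (5) gives (11). $\square$

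We shall localize with the $C^2$ function

$$\Psi_\delta(x)=\Big(\frac{2\|x-x^*\|}{\delta}-1\Big)_+^3.$$

It vanishes on $B_{\delta/2}$ together with its first two derivatives, and equals $1$ on the boundary of $B_\delta$. Moreover,

$$\|\nabla\Psi_\delta\|\le6/\delta,\qquad\|\nabla^2\Psi_\delta\|\le24/\delta^2\qquad\text{on }B_\delta.\tag{13}$$

*Proof of Theorem 1.* Choose $\delta_0>0$ such that $x^*$ minimizes $f$ on $\Omega\cap B_{\delta_0}$, and such that $\Delta\le1$ and $v\le1$ on $B_{\delta_0}$. Put

$$a(s)=\frac1{\omega(s)}\ \text{ in case (a)},\qquad a(s)=\frac1{\omega(s)}+\frac1{\sqrt{s\,\omega_2(s)}}\ \text{ in case (b)}.$$

This function is nonincreasing and integrable on $(0,1]$. Let $\chi$ be the function of Lemma 1 with all $b_j=0$.

Since $x^*$ is proper, there are points $z^j\to x^*$ in $B_{\delta_0}$ with $s_j=\Delta(z^j)>0$. They are infeasible, and $v(z^j)\to0$. After passing to a subsequence, the numbers $b_j=\sqrt{\chi(v(z^j))}$ are summable. Let $\varphi$ be the function of Lemma 1 for these $s_j$ and $b_j$. Since $\varphi(s_j)\ge\pi b_j/4$,

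$$\frac{\varphi(\Delta(z^j))}{\chi(v(z^j))}\to\infty.\tag{14}$$

Fix $\delta\in(0,\delta_0]$, and take $c>0$ so small that

$$\max\Big\{\frac{6c}{\delta},\ \frac{24c\,\varphi(1)+72c^2}{\delta^2}\Big\}\le\sigma(\delta/2).\tag{15}$$

For $K\ge1$, consider the continuous function

$$F(x)=\varphi(\Delta(x)_+)-K\chi(v(x))-c\,\Psi_\delta(x),\qquad x\in B_\delta.$$

The boundary points of $B_\delta$ at which $\varphi(\Delta_+)\ge c$ form a compact set disjoint from $\Omega$. Hence we can fix $K$ so large that $F\le0$ on this set. On the rest of the boundary, $F<0$. On the other hand, (14) shows that $F(z^j)>0$ for large $j$.

Therefore $F$ attains a positive maximum at an interior point $x$ of $B_\delta$. At this point $\Delta>0$, so $x\notin\Omega$, and

$$K\chi(v)<\varphi(\Delta).\tag{16}$$

Apply Lemma 2 to $\varphi$, $K\chi$ and $c\Psi_\delta$, so that $\Lambda=K\chi'(v)/\varphi'(\Delta)$. By (9),

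$$\frac1{\varphi'(\Delta)}\le\omega(\Delta),\qquad\frac1{\varphi'(\Delta)}=\frac{\Lambda}{K\chi'(v)}\le\Lambda\,\omega(v).\tag{17}$$

By (9) and (16),

$$\Lambda v\le\frac{K\chi(v)}{\varphi'(\Delta)}\le\frac{\varphi(\Delta)}{\varphi'(\Delta)}\le\varphi(\Delta)\,\omega(\Delta).\tag{18}$$

In case (b), (9) also gives

$$\frac1{\Delta\,\varphi'(\Delta)^2}\le\omega_2(\Delta),\qquad\frac1{\varphi'(\Delta)}=\frac{\Delta\,\varphi'(\Delta)}{\Delta\,\varphi'(\Delta)^2}\le\varphi(1)\,\omega_2(\Delta).\tag{19}$$

If $x\in B_{\delta/2}$, the right-hand sides of (10) and (11) vanish. Otherwise $\sigma(\delta/2)\le\sigma(\|x-x^*\|)$. From (10) and (13) we have

$$R(x,\Lambda)\le\frac{6c}{\delta\,\varphi'(\Delta)},$$

and in case (b), from (11), (13) and (19),

$$N(x,\Lambda)\le\frac{24c\,\varphi(1)+72c^2}{\delta^2}\,\omega_2(\Delta).$$

In view of (15) and (17), the pair $(x,\Lambda)$ satisfies (6), and also (8) in case (b).

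Now let $\delta$ run through a sequence tending to zero. Then $\varphi(\Delta_k)\to0$, so (18) gives (7). $\square$

In terms of the AGP, we obtain a quantitative form of [17, Theorem 1] under the same hypotheses.

**Corollary 1.** *Let $x^*$ be any local minimizer of (1). Let $\omega,\sigma$ be moduli with $I_1(\omega)<\infty$. There is a sequence $x^k\to x^*$ such that, for all $\gamma\in[-\infty,0]$,*

$$\max\{\|d(x^k,\gamma)\|,\|d_S(x^k,\gamma)\|\}\le\sigma(\|x^k-x^*\|)\;\omega(\operatorname{dist}(x^k,\Omega)).$$

*Moreover, Theorem 1 remains true with $\operatorname{dist}(x^k,\Omega)$ in place of $\Delta_k$ in (6)–(8).*

*Proof.* If $x^*$ is not proper, take $x^k=x^*$. Otherwise, let $L_0\ge1$ be a Lipschitz constant of $f$ near $x^*$. A nearest feasible point $z$ to $x$ satisfies $\|z-x^*\|\le2\|x-x^*\|$. So, for $x$ near $x^*$,

$$\Delta(x)\le f(z)-f(x)\le L_0\operatorname{dist}(x,\Omega).\tag{20}$$

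Apply Theorem 1 with $\omega(\cdot/L_0)$ and, in case (b), $\omega_2(\cdot/L_0)$. Then use (4) and (20). $\square$

We now compare Theorem 1 with earlier conditions. By (3), (6) and (7), the gradient of the Lagrangian and all complementarity products tend to zero. By (2), every nonzero multiplier has a positive product with its constraint value. These are the requirements of PCAKKT, which implies CAKKT and PAKKT.

The $\tilde S$-SAKKT2 condition asks, in addition to approximate KKT, that the negative curvature of $L$ tend to zero on the subspace tangent to all equalities and to the active inequalities with positive multiplier. For large $k$ this subspace is contained in $S(x^k)$. So (8) gives $\tilde S$-SAKKT2, and hence AKKT2.

The sequence constructed in case (b) also verifies CAKKT2. In addition to CAKKT, that condition asks for coefficients $\eta_i\ge0$ such that

$$\nabla^2L+\sum_i\eta_i\nabla c_i\nabla c_i^T\succeq-o(1)I,\qquad\eta_ic_i^2\to0.$$

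The Cauchy-Schwarz inequality gives $\nabla v\nabla v^T\preceq G$, and thus $\nabla f\nabla f^T\preceq2\Lambda^2G+2R^2I$. Insert this, (5) and $\chi''\le0$ into (12). The estimates in the proof give

$$\nabla^2L+tG\succeq-2\sigma(\|x-x^*\|)\,\omega_2(\Delta)I,\qquad t=(q-1)\frac\Lambda v+\frac{4\Lambda^2}{\Delta}.$$

By (18) and (19), $(\Lambda v)^2/\Delta\le\varphi(\Delta)^2\omega_2(\Delta)$, so $tv^2\to0$. We may therefore take $\eta_i=t(|c_i|/v)^{q-2}$.

**Remark.** All these implications are strict. For an integer $\ell\ge2$, consider the problem in the variables $x=(s,y)$:

$$\text{Minimize }-s\quad\text{subject to}\quad h(s,y)=y(s^2+y^{2\ell})=0.$$

The feasible set is the line $y=0$, so $x^*=0$ is not a minimizer. At $x=(t^\ell,t)$ with $t>0$, take $\lambda=\Lambda=1/(2t^{\ell+1})$. Then

$$R=(\ell+1)t^{\ell-1},\qquad\lambda h=\Delta=t^\ell>0,\qquad\nabla^2h=\begin{pmatrix}2t&2t^\ell\\2t^\ell&2\ell(2\ell+1)t^{2\ell-1}\end{pmatrix}\succ0.$$

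Letting $t\to0$, we see that the origin satisfies strong AGP, PCAKKT, CAKKT2 and $\tilde S$-SAKKT2. It does so with $R=O(\|x-x^*\|^{\ell-1})$.

Now take any infeasible $(s,y)$ and any real multiplier $\lambda$. Put $\rho=\max\{|s|,|y|^\ell\}$. Then

$$h_y\ge\rho^2,\qquad|h_s|\le2\rho^{1+1/\ell},\qquad v\le2\rho^{2+1/\ell}.$$

If $\|\nabla L\|\le1/2$, then $|\lambda h_s|\ge1/2$. Since $\|\nabla L\|\ge|\lambda|h_y$, it follows that

$$\|\nabla L\|\ge\tfrac14|\Delta|^{1-1/\ell},\qquad\|\nabla L\|\ge|\lambda|\,(v/2)^{2\ell/(2\ell+1)}.$$

So, with $\omega(s)=s\log^2(1/s)$ near zero, each of the two bounds in (6) rejects the origin, for every $\ell$.

## 3 Sharpness of the rates

The counterexamples in this section have the form

$$\text{Minimize }-s\quad\text{subject to}\quad g(s,y)\le0,\tag{21}$$

where $g\in C^1(\mathbb R^2)$ vanishes for $s\le0$ and is positive for $s>0$.

The origin is a proper global minimizer of (21). At feasible points $\nabla g=0$, so $\|d(x,\gamma)\|=\|\nabla L\|=1$ for every multiplier. Thus only infeasible points matter. At those points $\Delta=\operatorname{dist}(x,\Omega)=s$, $v=g$ and $\nu=\Lambda$. In particular, (2) places no restriction on the multiplier.

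If $s>0$ and $g_s>0$, projecting $(1,0)$ onto the half-plane $\nabla g^Tw\le0$ gives

$$\|d(x,\gamma)\|=|g_y|/\|\nabla g\|\qquad\text{for all }\gamma.\tag{22}$$

By an *approximate KKT sequence* for (21) we mean infeasible points $x^k=(s_k,y_k)\to0$ and numbers $\Lambda_k>0$ with $R(x^k,\Lambda_k)\to0$.

**Theorem 2.** *Let $\omega$ be a modulus.*

*(a) If $I_1(\omega)=\infty$, there is a problem (21) with $g\in C^\infty$ such that $\|d(x,\gamma)\|/\omega(s)\to\infty$ as $x=(s,y)\to0$ with $s>0$.*

*(b) If $I_2(\omega)=\infty$, there is a problem (21) with $g\in C^\infty$ such that $N(x^k,\Lambda_k)/\omega(s_k)\to\infty$ along every approximate KKT sequence.*

*(c) If $I_1(\omega)=\infty$, there is a problem (21) with $g\in C^1$ such that $R(x^k,\Lambda_k)/(\Lambda_k\,\omega(v(x^k)))\to\infty$ along every approximate KKT sequence.*

We first enlarge the modulus, and then construct constraints with prescribed level curves.

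**Lemma 3.** *Let $\alpha\in\{1,2\}$ and $I_\alpha(\omega)=\infty$. There is a bounded modulus $\tilde\omega$, of class $C^\infty$ on $(0,\infty)$, such that $I_\alpha(\tilde\omega)=\infty$ and $\tilde\omega(s)/\omega(s)\to\infty$ as $s\downarrow0$.*

*Proof.* Note that $I_\alpha(\omega)=\int_0^1(s/\omega(s))^{1/\alpha}\,ds/s$. Choose $1=t_1>t_2>\cdots$, tending to zero, such that $[t_{k+1},t_k]$ contributes at least $k+1$ to this integral. Put

$$U(s)=\sum_{j\ge1}\min\{\omega(s),\,2^{-j}\omega(t_j)\}.$$

The series converges uniformly, so $U$ is a bounded modulus. Each term equals $\omega(s)$ for small $s$, so $U/\omega\to\infty$ at zero.

On $[t_{k+1},t_k]$, the first $k$ terms sum to at most $k\omega(s)$, and the others to at most $\omega(s)$. Hence this interval contributes at least $1$ to $I_\alpha(U)$, and $I_\alpha(U)=\infty$.

Take a smooth probability density $\eta$ supported in $(1,2)$, and set $\tilde\omega(s)=\int U(ts)\eta(t)\,dt$. This is a bounded modulus, smooth on $(0,\infty)$. The remaining claims follow from $U(s)\le\tilde\omega(s)\le U(2s)$. $\square$

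**Lemma 4.** *Let $W$ be positive and $C^\infty$ on $(0,\infty)$, with $\int_0^1ds/W(s)=\infty$. There is $g\in C^\infty(\mathbb R^2)$ that vanishes for $s\le0$ and satisfies*

$$g>0,\qquad g_s>0,\qquad g_y=-W(s)\,g_s\qquad\text{for }s>0.\tag{23}$$

*Proof.* Put $T(s)=\int_s^1dt/W(t)$, so that $T(s)\to\infty$ as $s\downarrow0$. Let $\zeta(t)=e^{1/t}$ for $t<0$ and $\zeta(t)=0$ for $t\ge0$. For $j\ge1$ define

$$u_j(s,y)=\zeta(T(s)+y-j)\ \ (s>0),\qquad u_j(s,y)=0\ \ (s\le0).$$

Each $u_j$ vanishes near every point with $s\le0$, so it is $C^\infty$. Choose $\varepsilon_j>0$ such that all derivatives of $\varepsilon_ju_j$ of orders $0,\dots,j$ are bounded by $2^{-j}$ on the ball of radius $j$. Then $g=\sum_j\varepsilon_ju_j$ is $C^\infty$.

For $s>0$ we have $u_j\ge0$, $\partial_su_j\ge0$ and $\partial_yu_j=-W\partial_su_j$. Both inequalities are strict when $j>T(s)+y$. This proves (23). $\square$

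*Proof of Theorem 2.* In each case, let $\tilde\omega$ be given by Lemma 3.

(a) Apply Lemma 4 with $W=\tilde\omega$. By (22),

$$\|d(x,\gamma)\|=\frac{\tilde\omega(s)}{\sqrt{1+\tilde\omega(s)^2}},$$

and the claim follows.

(b) Put $W(s)=(2\int_0^s\tilde\omega)^{1/2}$. Since $W(s)\le\sqrt{2s\,\tilde\omega(s)}$, Lemma 4 applies. Also $WW'=\tilde\omega$.

For $s>0$, the vector field $w=(W(s),1)$ spans $S(x)$. Differentiating the identity $\nabla g^Tw=0$ along $w$ gives $w^T\nabla^2g\,w=-g_sWW'$. Therefore

$$N(x,\Lambda)=\frac{\Lambda g_s\,\tilde\omega(s)}{1+W(s)^2}.$$

Along an approximate KKT sequence, $\Lambda_kg_s(x^k)\to1$ and $W(s_k)\to0$. This proves (b).

(c) Put $T(s)=\int_s^1dt/\tilde\omega(t)$. Since $I_1(\tilde\omega)=\infty$ and $\tilde\omega$ is bounded, $T$ is a decreasing diffeomorphism of $(0,\infty)$ onto $\mathbb R$. Define

$$g(s,y)=T^{-1}\big(2T(s^2)+y\big)\ \ (s>0),\qquad g(s,y)=0\ \ (s\le0).$$

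For $s>0$,

$$g_y=-\tilde\omega(g),\qquad g_s=4s\,\frac{\tilde\omega(g)}{\tilde\omega(s^2)}.$$

When $y$ is bounded and $s>0$ is small, $T(s^2)+y\ge0$. Then $0<g\le s^2$, $0<g_s\le4s$ and $|g_y|\le\tilde\omega(s^2)$. Hence $g\in C^1(\mathbb R^2)$. Finally,

$$R(x,\Lambda)\ge\Lambda|g_y|=\Lambda\,\tilde\omega(v(x)),$$

which proves (c). $\square$

Combining Corollary 1 with Theorem 2(a), we obtain the exact class of rates for the AGP.

**Corollary 2.** *For a modulus $\omega$ and $\gamma\in[-\infty,0]$, the following are equivalent.*

*(i) $I_1(\omega)<\infty$.*

*(ii) Every local minimizer of every problem (1) with $C^1$ data is the limit of a sequence satisfying $\|d(x^k,\gamma)\|\le C\,\omega(\operatorname{dist}(x^k,\Omega))$ for some constant $C$.*

*(iii) The same holds for every problem in two variables with a linear objective and one $C^\infty$ inequality.*

In the same way, Theorem 2(b) shows that the hypothesis $I_2(\omega_2)<\infty$ is necessary for (8). Theorem 2(c) shows that $I_1(\omega)<\infty$ is necessary even if only the second bound in (6) is required.

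## 4 Linear rates in the subanalytic case

For subanalytic data, which include real analytic and semialgebraic data, the logarithmic loss disappears. The estimate below is similar in spirit to the strict Thom condition for subanalytic functions [15], although we do not use stratifications.

We use two facts about the globally subanalytic sets and functions, that is, those definable in the structure $\mathbb R_{\rm an}$. See [12] and [18, Proposition 5.2].

**(F1)** This class contains the semialgebraic sets and the compact subanalytic sets, and is closed under first-order definitions. Its subsets of $\mathbb R$ are finite unions of points and intervals.

**(F2)** If $M:A\times(0,1)\to(0,\infty)$ is definable, there is a finite set $\Theta\subset\mathbb Q$ with the following property. For each $a\in A$ there is $\theta\in\Theta$ such that $u^{-\theta}M(a,u)$ has a finite positive limit as $u\downarrow0$.

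**Theorem 3.** *Suppose that $f,g,h$ are $C^1$ and subanalytic, that $q$ is rational, and that $x^*$ is a proper local minimizer of (1). There are $C,\delta_1>0$ with the following property. For every $\delta\in(0,\delta_1)$ and every sufficiently small $s>0$ (depending on $\delta$), there exist $x\in B_\delta\setminus\Omega$ and $\Lambda>0$ such that*

$$s\le\Delta(x)\le Cs,\qquad C^{-1}\Delta(x)\le\Lambda v(x)\le C\Delta(x),\qquad R(x,\Lambda)\le\frac C\delta\,\Delta(x).$$

*In the second-order setting, also $N(x,\Lambda)\le C\Delta(x)/\delta^2$.*

*Proof.* For small $\delta>0$ and for $u>0$, let

$$M(\delta,u)=\max\{\Delta(x)\mid x\in B_\delta,\ v(x)\le u\}.$$

This function is definable by (F1), and positive because $x^*$ is proper. By compactness and local minimality, $M(\delta,u)\to0$ as $u\downarrow0$.

By (F1) and (F2), a single exponent $\theta$ serves for all small $\delta$:

$$\lim_{u\downarrow0}u^{-\theta}M(\delta,u)=c(\delta)\in(0,\infty).$$

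Necessarily $\theta>0$. The function $c$ is definable, so by (F2) it is asymptotic to a positive multiple of a power of $\delta$. Hence there are $D\ge1$ and $\delta_1>0$ such that $c(\delta)\le Dc(\delta/2)$ for $0<\delta<\delta_1$.

Fix such a $\delta$ and write $c=c(\delta)$. Choose $u_0>0$ such that

$$M(\delta,t)\le2c\,t^\theta,\qquad M(\delta/2,t)\ge\frac{c\,t^\theta}{2D}\qquad(0<t\le u_0).\tag{24}$$

All points of $X=\{x\in B_\delta\mid\Delta(x)>0,\ v(x)\le u_0\}$ are infeasible. For $u\in(0,u_0]$, define on $X$

$$F=\log\Delta-\chi(v)-K\Psi_\delta,$$

where

$$\chi(t)=\log\big((t/u)^{\theta/2}+(t/u)^{2\theta}\big),\qquad K=\log(16D).$$

Let $Y$ be the subset of $X$ on which $e^F\ge cu^\theta/(4D)$. By (24), any point attaining $M(\delta/2,u)$ belongs to $Y$.

Take $x\in Y$ and put $\tau=v(x)/u$. By (24), $\Delta(x)\le2cu^\theta\tau^\theta$. Consequently,

$$\frac1{8D}\le e^{-K\Psi_\delta(x)}\min\{\tau^{\theta/2},\tau^{-\theta}\}.$$

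Both factors on the right are at most $1$. It follows that

$$\Psi_\delta(x)<1,\qquad\tau^{\theta/2}\ge\frac1{8D},\qquad\tau^\theta\le8D.$$

Since $\Delta(x)\ge e^{F(x)}\tau^{\theta/2}$, we also obtain

$$\frac{cu^\theta}{32D^2}\le\Delta(x)\le16D\,cu^\theta.\tag{25}$$

Thus $\Delta$ and $v$ are bounded away from zero on $Y$, and $Y$ is compact. If $u$ is so small that $(8D)^{1/\theta}u<u_0$, then $Y$ lies in the interior of $X$. A maximizer $x$ of $F$ on $Y$ maximizes $F$ on $X$, and so is an unconstrained local maximizer.

Apply Lemma 2 with $\varphi=\log$. Since $\theta/2\le t\chi'(t)\le2\theta$, we get from (13)

$$\frac\theta2\Delta\le\Lambda v\le2\theta\Delta,\qquad R\le\frac{6K}{\delta}\Delta,$$

and, in the second-order setting, $N\le(24K+72K^2)\Delta/\delta^2$.

Finally, choose $u$ so that $cu^\theta=32D^2s$. Then (25) gives $s\le\Delta\le512D^3s$. All the constants depend only on $\theta$ and $D$. $\square$

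**Remark.** The factor $1/\delta$ in the bound for $R$ has the right order. In (21), take

$$g(s,y)=s_+^3\,(r-y),\qquad r=\sqrt{s^2+y^2}.$$

This function is semialgebraic. It is $C^2$ away from the origin and positively homogeneous of degree four, so it is $C^2$ everywhere. For $s>0$ we have $g_y=-g/r$ and $g_s=(4+y/r)\,g/s$. By (22),

$$\|d(x,\gamma)\|=\frac{s/r}{\sqrt{17+8y/r}}\ge\frac{\Delta(x)}{5\|x-x^*\|}.\tag{26}$$

**Corollary 3.** *Statement (ii) of Corollary 2, restricted to problems with $C^1$ subanalytic data, holds if and only if $\limsup_{s\downarrow0}\omega(s)/s=\infty$.*

*Proof.* Necessity follows from (26). For sufficiency we may assume that $x^*$ is proper. Let $\delta_k\to0$, and apply Theorem 3 with $q=2$ and with small numbers $s_k$ such that $\omega(s_k/L_0)\ge s_k/\delta_k$. By (4) and (20),

$$\|d(x^k,\gamma)\|\le C^2s_k/\delta_k\le C^2\omega(s_k/L_0)\le C^2\omega(\operatorname{dist}(x^k,\Omega)).\qquad\square$$

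## 5 Necessity and sufficiency in the convex case

For convex problems the strong AGP property is sufficient for optimality [17, Theorem 4]. By (4), so is the condition of Theorem 1. In this case the rate is linear, with constant one.

**Theorem 4.** *In (1), let $f$ and all $g_i$ be convex and let $h$ be affine. Let $x^*\in\Omega$ satisfy $\nabla f(x^*)\ne0$. Then $x^*$ is a minimizer if and only if, for all $\delta,\varepsilon>0$, there exist $x\in B_\delta\setminus\Omega$ and $\Lambda>0$ such that*

$$\delta\,R(x,\Lambda)+\Lambda v(x)\le\Delta(x)\le\varepsilon.\tag{27}$$

*Proof.* The function $v$ is convex. Hence, for $x\notin\Omega$, $\Lambda>0$ and $z\in\Omega$,

$$f(z)\ge f(x)+\Lambda v(x)+(\nabla f(x)+\Lambda\nabla v(x))^T(z-x).\tag{28}$$

Suppose that $x^*$ is a minimizer. For $\mu>0$, let $x$ minimize the $C^1$ function $\Phi=f+\mu v^q/q$ on $B_\delta$. Since $\nabla\Phi(x^*)=\nabla f(x^*)\ne0$, we have $\Phi(x)<f(x^*)$. So $\Delta(x)>0$ and $x\notin\Omega$.

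Put $\Lambda=\mu v(x)^{q-1}$. Optimality on the ball gives

$$\nabla f(x)+\Lambda\nabla v(x)=t(x^*-x),$$

where $t\ge0$, and $t=0$ unless $\|x-x^*\|=\delta$. With $z=x^*$, the last term of (28) therefore equals $\delta R(x,\Lambda)$. This proves the first inequality in (27).

Moreover, $\mu v(x)^q/q\le\max_{B_\delta}\Delta$. As $\mu\to\infty$, all cluster points of these minimizers are thus feasible, and so $\Delta(x)\to0$. This proves the second inequality for large $\mu$.

Conversely, use (27) with $\delta=1/k$ and $\varepsilon=1/k^2$. We obtain $x^k\to x^*$ with $R(x^k,\Lambda_k)\to0$. Passing to the limit in (28) gives $f(z)\ge f(x^*)$ for all $z\in\Omega$. $\square$

## 6 Conclusions

The hypotheses of the Martínez-Svaiter theorem already force the AGP to be almost linear in the distance to the feasible set, along a suitable sequence. The unavoidable loss is described exactly by Osgood's integral, and a second integral plays the same role for negative curvature when the data are $C^2$. These rates reject nonoptimal points that PCAKKT, CAKKT2 and $\tilde S$-SAKKT2 accept.

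The second bound in (6) can be read as a statement about tolerances for the quadratic penalty function $\Phi_\mu=f+\mu v^2/2$. Fix $\varepsilon>0$ and consider the test

$$\|\nabla\Phi_\mu(x)\|\le\varepsilon\,\mu\,v(x)\,\omega(v(x)).$$

If $I_1(\omega)<\infty$, every proper local minimizer is the limit of an approximate KKT sequence that passes this test for suitable parameters $\mu$. If $I_1(\omega)=\infty$, this fails for some $C^1$ problem.

Our theorems assert the existence of such sequences. They do not say that a given algorithm produces them, and it would be useful to know which methods do. We also leave open whether the example in Theorem 2(c) can always be made $C^\infty$, and whether the necessity part of Corollary 3 persists for real analytic data.
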